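\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dj}{\mathcal{D}_{\rm joint}}
\newcommand{\bK}{\bar K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
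\DeclareMathOperator{\KL}{KL}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textit{#1}}

\title[Testably learning PTFs from an entropy bound]{Testably Learning Polynomial Threshold Functions from an Entropy Bound Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slot, Tiegel \& Wiedmer proved that polynomial threshold functions (PTFs) can be testably learned when the tester only has to accept standard Gaussian data. We ask how much of the Gaussian assumption is needed, and show that a bound on a single number suffices. This number is the \emph{negentropy} of the marginal, its relative entropy to the nearest Gaussian. For arbitrary Boolean functions of $m$ PTFs of degree $d$, we give a tester-learner that accepts every marginal on $\R^n$ of negentropy at most $L$, has error $\opt+\e$ whenever it accepts, and runs in time $n^{\poly(d,m,L,1/\e)}$. For instance, it handles an unknown Gaussian conditioned on an arbitrary unknown event of probability $1/\poly(n)$ in quasi-polynomial time. Earlier bounds for PTFs were doubly exponential in $L$, even without testing.

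Our proof revives the push-forward approach, which Slot, Tiegel \& Wiedmer ruled out for polynomial approximations of the sign function, by using rational approximations instead. The main step is to construct a data-dependent space of features in which one can approximately divide by polynomials. As a secondary result, we show that dependence on the data is necessary: any fixed space of features needs dimension $2^{\Omega(n)}$ already for $L=\log n$.
\end{abstract}

\maketitle

\section{Introduction}
In the agnostic model~\cite{Hau92,KSS94}, a learner sees samples from an unknown distribution $\Dj$ on $\R^n\times\{\pm1\}$. It must output a classifier $\hat f$ whose error $\err(\hat f)\coloneqq\Prb_{(x,z)\sim\Dj}[\hat f(x)\ne z]$ is at most $\opt+\e$, where $\opt\coloneqq\inf_{f\in\cF}\err(f)$ is the best error in a concept class $\cF$. Already for halfspaces, this is believed to be intractable unless the marginal $\cD$ of $\Dj$ on $\R^n$ is restricted~\cite{Dan16,Tie23}. The most common restriction is that $\cD$ is the standard Gaussian $\gamma$. One can then learn halfspaces~\cite{KKMS08} and, more generally, \emph{polynomial threshold functions} (PTFs) $\sign(p(x))$ with $\deg p\le d$, in time $n^{\poly(d/\e)}$~\cite{KOS08,Kan11a}.

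\myparagraph{How Gaussian does the data have to be?}
Even if a population is Gaussian, the examples that reach the learner may have passed through an unknown filter. They may also contain clusters, or lie close to a hidden algebraic variety. A classical, affinely invariant quantity measures all such deviations at once.

\begin{definition}
The \emph{negentropy} of a distribution $\cD$ on $\R^n$ is $\inf_\nu\KL(\cD\,\|\,\nu)$, where $\nu$ ranges over all non-degenerate Gaussians.
\end{definition}

When the infimum is finite, it is attained by the Gaussian with the mean and covariance of $\cD$. The negentropy is then the amount by which the differential entropy of $\cD$ falls short of the maximum allowed by its covariance. A Gaussian conditioned on \emph{any} event of probability $e^{-L}$ has negentropy at most $L$. Such a distribution need not be smooth or have connected support, and it can put all of its mass within distance $e^{-\Omega(L)}$ of the decision boundary.

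\subsection{Testable learning for families of marginals}
Bounded negentropy cannot be verified from samples. We therefore work in the testable model of Rubinfeld \& Vasilyan~\cite{RV23}, in the `universal' form of~\cite{GKSV23}, where one algorithm has to serve a whole family of marginals.

\begin{definition}
An algorithm \emph{testably learns} $\cF$ up to error $\e$ with respect to a family $\mathfrak D$ of distributions on $\R^n$ if, given samples from any $\Dj$, the following hold with probability at least $0.99$.
\begin{enumerate}
\item (Soundness). If it accepts, it outputs $\hat f$ with $\err(\hat f)\le\opt+\e$.
\item (Completeness). If the marginal of $\Dj$ lies in $\mathfrak D$, it accepts.
\end{enumerate}
\end{definition}

Slot, Tiegel \& Wiedmer~\cite{STW24} showed that PTFs of constant degree can be testably learned with respect to $\mathfrak D=\{\gamma\}$ in time $n^{\poly(1/\e)}$. Their tester rejects as soon as one low-degree moment differs slightly from its Gaussian value.

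\subsection{Our contributions}
Let $\cF_{d,m}$ be the class of functions
\[
f(x)=F(\sign p_1(x),\dots,\sign p_m(x)),\qquad F:\{\pm1\}^m\to\{\pm1\},\quad \deg p_i\le d,
\]
where $\sign(0)=1$. Thus $\cF_{d,1}$ is the class of degree-$d$ PTFs.

\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:main}
The class $\cF_{d,m}$ can be testably learned up to error $\e$, with respect to the family of all distributions on $\R^n$ of negentropy at most $L$, in time and sample complexity $n^{\poly(d,m,L,1/\e)}$.
\end{theorem}

The exponent is one fixed polynomial in all four parameters. The running time is therefore quasi-polynomial when $d,m,L,1/\e$ are polylogarithmic in $n$, and subexponential when they are at most $n^c$ for a small absolute constant $c>0$. The formal version also tolerates contamination of the marginal.

To our knowledge, the theorem is new even without testing, and even for a single PTF of degree two. Suppose that $\cD$ has density at most $K$ with respect to $\gamma$, so that $L\le\log K$. The available approach is to approximate the PTF under $\gamma$ up to error $\e/K$. This takes time $n^{\tilde O(K^2d^2/\e^2)}$~\cite{PSW26}, whereas our exponent is polynomial in $\log K$.

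We also prove an impossibility result (Theorem~\ref{thm:nogo}). Regression over polynomials, or over any other space of features chosen before seeing the data, needs dimension $2^{\Omega(K)}$ for $K\le n$. So the method behind~\cite{KKMS08,RV23,GKK23,STW24,DK26} cannot give Theorem~\ref{thm:main}.

\myparagraph{Limitations.}
The polynomial in the exponent has large degree, and for $\mathfrak D=\{\gamma\}$ the bound of~\cite{DK26} is better. We do not know whether $L$ must appear in the exponent of $n$. Marginals of negentropy $\Theta(n)$, such as the uniform distribution on a cube, are not covered in a useful way. Our learner is improper, and we count real arithmetic operations rather than bit operations.

\subsection{Previous work}
\myparagraph{Gaussian marginals.}
Gollakota, Klivans \& Kothari~\cite{GKK23} showed that a class is testably learnable if it is fooled by moment matching. Building on Kane~\cite{Kan11b}, the authors of~\cite{STW24} verified this for PTFs with $O_d(\e^{-4d\cdot7^d})$ moments. Diakonikolas \& Kane~\cite{DK26} recently reduced the number of moments to the near-optimal $\tilde O(d^2/\e^2)$.

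\myparagraph{Broader families of marginals.}
Universal tester-learners for halfspaces with error $O(\opt)+\e$ were given in~\cite{GKSV23}. The work closest to ours is that of Diakonikolas, Iakovidis, Kane \& Ma~\cite{DIKM26}, which builds on~\cite{DKM26}. For marginals that are smooth with respect to $\gamma$, including those of density at most $K$, they learn concepts that depend on $r$ \emph{linear} forms to error $(1+c)\opt+\e$. For functions of halfspaces they do so testably. Their running time is roughly $n^{O(\ell)}\exp\big((r\ell\log(K/\e))^{O(\ell)}\big)$, where $\ell$ is the Gaussian sandwiching degree at accuracy $\Theta(c)$. For fixed $r$ and $c$, this has a better dependence on $n$ than Theorem~\ref{thm:main}. For error $\opt+\e$, however, it is doubly exponential in $1/\e$. It also gives no useful bound for general PTFs, where $r=n$. Their method partitions space along linear directions and is unrelated to ours. The earlier ideas that we do use are credited in Section~\ref{sec:overview}.

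\section{Technical overview}\label{sec:overview}
\subsection{Preliminaries}
We assume $n\ge2$. For functions on $\R^n$, the norms $\|\cdot\|_q$ and the inner product are those of $L^q(\gamma)$ and $L^2(\gamma)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The \emph{weight} of a linear combination $\sum_ic_i\varphi_i$ is $\sum_i|c_i|$. Algorithms may evaluate elementary functions and draw uniform or Gaussian numbers at unit cost. Most of the proof concerns the following family.

\begin{definition}
A distribution $\cD$ is \emph{$(K,\theta)$-dominated} if $\cD(A)\le K\gamma(A)+\theta$ for all Borel sets $A\subseteq\R^n$.
\end{definition}

Let $U_rh(x)\coloneqq\E_{y\sim\gamma}[h(rx+\sqrt{1-r^2}\,y)]$. We use three standard inequalities.

\begin{fact}\label{fact:standard}
Let $p\neq0$ be a polynomial of degree at most $d$ on $\R^n$.
\begin{enumerate}
\item (Hypercontractivity, see~\cite{OD14}). We have $\|p\|_q\le q^{d/2}\|p\|_2$ for $q\ge2$. Moreover, $\|U_rh\|_4\le\|h\|_2$ for all $h$ if $|r|\le1/\sqrt3$.
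\item (Carbery--Wright~\cite{CW01}). We have $\gamma(|p|\le\alpha\|p\|_2)\le O(d\alpha^{1/d})$ for $\alpha>0$.
\item (Mahler~\cite{Mah62}). Let $P$ be a complex polynomial in $M$ variables, of degree at most $\ell$ in each. The sum of the absolute values of its coefficients is at most $2^{\ell M}\exp(\E\log|P|)$, where the mean is over $|z_1|=\dots=|z_M|=1$.
\end{enumerate}
\end{fact}

\subsection{Review of the push-forward approach}
The most direct way to approximate $\sign(p(x))$ is by $q(p(x))$, where $q$ is a univariate approximation of the sign function. It is shown in~\cite{STW24}, extending~\cite{BS15}, that this can fail for every polynomial $q$, even under $\gamma$. The tails of the push-forward $p_\#\gamma$ are too heavy. We face a second obstacle as well: under our marginals, $q$ has to resolve scales as small as $e^{-\Omega(L)}$.

A \emph{rational} function $q$ overcomes both obstacles. Newman's approximants~\cite{New64} are bounded, so tails do not matter, and their degree is polylogarithmic in the ratio of the scales they cover. This leads to the following class.

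\begin{definition}
Let $\cQ_{k,\Gamma}$ be the set of polynomials $Q$ of degree at most $k$ with $Q\ge1$ on $\R^n$ and $\|Q\|_2\le\Gamma$. Let $\cR_{k,\Gamma}$ be the set of functions $P/Q$, where $Q\in\cQ_{k,\Gamma}$, and $P$ is a polynomial of degree at most $k$ with $|P|\le Q$ on $\R^n$.
\end{definition}

Rational approximation has long been used to \emph{sign-represent} functions of halfspaces~\cite{BRS95,KOS04}. There one simply clears denominators. This is not possible in regression, and rational functions with unknown denominators do not lie in any linear space of small dimension.

\subsection{Overview of the proof of Theorem~\ref{thm:main}}
We look for a linear space in which every denominator has an approximate inverse. This suffices because, for $P/Q\in\cR_{k,\Gamma}$ and any function $\psi$, we have the pointwise bound
\begin{equation}\label{eq:key}
|P/Q-P\psi|\le|1-Q\psi|.
\end{equation}
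If $\psi$ is a combination of known features, then $P\psi$ is a combination of features times monomials. Moreover, the mean of $(1-Q\psi)^2$ is determined by finitely many generalized moments, so a tester can check it for all $Q$ at once. Our main technical contribution is a construction of such features for any \emph{known} bounded density $\rho$.

\begin{proposition}[Division]\label{prop:division}
Let $k,\Gamma\ge1$, $\bK\ge2$ and $\eta,\beta\in(0,1/2)$. There is a $\Lambda=n^{\poly(k,\log\Gamma,\log\bK,1/\eta)}/\beta^2$ with the following property. Given oracle access to a measurable $\rho:\R^n\to[0,\bK]$ with $\|\rho\|_1\le2$, one can sample in time $\Lambda$ features $\varphi_1,\dots,\varphi_N:\R^n\to[0,1]$, each computable with $\Lambda$ operations and oracle calls. With probability at least $1-2\beta$, for every $Q\in\cQ_{k,\Gamma}$ there are a function $g_Q:\R^n\to[0,1]$ and a combination $\psi_Q$ of the features, of weight at most $\Lambda$, with
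\[
\E_\gamma[\rho\,(1-g_Q)]\le\eta\qquad\text{and}\qquad\|Q\psi_Q-g_Q\|_2\le\eta/\bK.
\]
\end{proposition}

\myparagraph{Division on a random torus.}
We restrict $\rho$ to a random torus in $\R^n$ whose dimension $M$ does not depend on $n$. This extends the random ellipses of~\cite{Kan11a}, and we sample a torus through a given point using the Gaussian lift of~\cite{Kan11b,STW24}. Let $V$ be the space of trigonometric polynomials of degree $D\gg Mk$ on the torus. By counting dimensions, the multiples of $Q$ fill almost all of $V$. We put the evaluation functionals of $V$ into a weak form of Forster position~\cite{For02} with respect to $\rho$. The statement about most \emph{dimensions} then becomes a statement about most \emph{points}, and gives an approximate inverse of $Q$ on the torus. The Forster position does not depend on $Q$.

\myparagraph{From tori to finitely many features.}
Averaging over all tori through a point gives a global approximate inverse. It lies in the range of a linear operator $\cA$ that depends only on $\rho$. Two random points of a torus are, with overwhelming probability, Gaussians whose correlation is bounded away from $\pm1$. Up to a tiny error, $\cA\cA^*$ is therefore dominated pointwise by an average of Gaussian noise operators. In the spirit of the Dodds--Fremlin theorem~\cite{DF79}, this makes $\cA$ nearly of finite rank. We capture its range by random features, as in~\cite{RR07}.

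\myparagraph{Unknown marginals.}
Finally, we fit a model $\rho$ to the data, as in proofs of the dense model theorem~\cite{TTV09}, using the objective of noise-contrastive estimation~\cite{GH10}. The features depend on the model and the model is fitted to the features, so we alternate between the two. A convexity argument shows that the model stabilizes after few rounds. This gives the following statement, which assumes nothing about $\cD$.

\begin{proposition}[Fooling rational functions]\label{prop:model}
Let $k,\Gamma,\bK,\eta$ be as above. There are a $\Lambda'=n^{\poly(k,\log\Gamma,\log\bK,1/\eta)}$ and an algorithm that, given samples from any distribution $\cD$ on $\R^n$, runs in time $\Lambda'$. It outputs a function $w:\R^n\to[0,1]$ and a list $\Phi$ of functions $\R^n\to[-1,1]$, all computable in time $\Lambda'$. With probability at least $0.999$, the function $\rho\coloneqq\bK(1-w)$ satisfies $\|\rho\|_1\le2$, and for every $g\in\cR_{k,\Gamma}$:
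\begin{enumerate}
\item some combination $\varphi$ of $\Phi$ of weight at most $\Lambda'$ has $\E_\cD[w\,|g-\varphi|]\le3\sqrt\eta$;
\item $|\E_\cD[wg]-\E_\gamma[\rho g]|\le8\sqrt\eta$.
\end{enumerate}
\end{proposition}

One should think of $1-w$ as the part of the data that the model fails to explain. Our tester just checks that this part is small.

\subsection{Impossibility result: features that ignore the data}
The features above are more complicated than polynomials. The next theorem, proved in Section~\ref{sec:nogo}, shows that they have to depend on the marginal.

\begin{theorem}\label{thm:nogo}
There is a $c>0$ such that the following holds for $1/c\le K\le n$. Let $\Phi$ be a linear space of measurable functions on $\R^n$. Suppose that for every $(K,0)$-dominated $\cD$ and every halfspace $f$, some $\varphi\in\Phi$ has $\E_\cD|f-\varphi|\le1/8$. Then $\dim\Phi\ge2^{cK}$.
\end{theorem}

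\section{Testable learning under an entropy bound}
We now state our main result in full.

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $d,m\ge1$ and $\e\in(0,1/2)$.
\begin{enumerate}
\item For $K\ge2$ and $\theta\in[0,1]$, the class $\cF_{d,m}$ can be testably learned up to error $\theta+\e$ with respect to all $(K,\theta)$-dominated distributions, in time and sample complexity $n^{\poly(d,m,\log K,1/\e)}$.
\item For $L\ge1$, the class $\cF_{d,m}$ can be testably learned up to error $\e$ with respect to all distributions of negentropy at most $L$, in time and sample complexity $n^{\poly(d,m,L,1/\e)}$.
\end{enumerate}
The decision to accept does not depend on the labels, and the output can be evaluated within the same time bound.
\end{theorem}

We prove Proposition~\ref{prop:division} in Section~\ref{sec:division}, Proposition~\ref{prop:model} in Section~\ref{sec:model}, and the theorem in Section~\ref{sec:conclusion}.

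\subsection{Division for a known density}\label{sec:division}
Fix $\rho$ as in Proposition~\ref{prop:division}, and set
\begin{gather*}
M\coloneqq10k+2\lceil\log(4\Gamma\bK/\eta)\rceil,\qquad D\coloneqq\lceil16Mk/\eta^2\rceil,\\
R\coloneqq(2D+1)^M,\qquad T\coloneqq\lceil12DMR\bK^2\rceil.
\end{gather*}
Let $\sigma$ be the uniform distribution on $\T\coloneqq(\R/2\pi\mathbb Z)^M$. Let $V_\ell$ be the space of real trigonometric polynomials on $\T$ of degree at most $\ell$ in each variable, so that $\dim V_\ell=(2\ell+1)^M$. Let $\chi:\T\to\R^R$ list the usual orthonormal basis of $V_D$ in $L^2(\sigma)$, made of products of sines and cosines. Then $|\chi(\omega)|^2=R$ for all $\omega$.

\subsubsection{A weak Forster position on the torus}
Let $b:\T\to[0,1]$ be measurable, and let $\omega_0,\dots,\omega_{T-1}\sim\sigma$ be independent. Starting from $H_0\coloneqq I_R$, define
\begin{equation}\label{eq:iteration}
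\kappa_j(\omega)\coloneqq\chi(\omega)^\top H_j^{-1}\chi(\omega),\qquad
H_{j+1}\coloneqq H_j+\frac{b(\omega_j)}{\kappa_j(\omega_j)}\,\chi(\omega_j)\chi(\omega_j)^\top.
\end{equation}
Consider the unit vectors $u_j(\omega)\coloneqq H_j^{-1/2}\chi(\omega)/\sqrt{\kappa_j(\omega)}$ and their second moment matrix $\Sigma_j\coloneqq\int b\,u_ju_j^\top\,d\sigma$. The next lemma says that, at a typical step, these vectors do not concentrate on any subspace of small relative dimension.

\begin{lemma}\label{lem:forster}
Let $v\coloneqq\int b\,d\sigma$, and let $j^*$ be independent and uniform in $\{0,\dots,T-1\}$. Then $\E\|\Sigma_{j^*}\|_F\le(\sqrt2\,v+1/\bK)/\sqrt R$.
\end{lemma}

\begin{proof}
Write $b_j=b(\omega_j)$ and $y_j=u_j(\omega_j)$, so that $H_{j+1}=H_j^{1/2}(I+b_jy_jy_j^\top)H_j^{1/2}$. Then $\log\det H_T\le\sum_jb_j$, which has mean $vT$. By the Sherman--Morrison formula,
\[
\frac{\kappa_{j+1}(\omega)}{\kappa_j(\omega)}=1-\frac{b_j}{1+b_j}\langle u_j(\omega),y_j\rangle^2\le\exp\Big(-\frac{b_j}2\langle u_j(\omega),y_j\rangle^2\Big).
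\]
The point $\omega_j$ is independent of $H_j$, and
\[
\iint b(\omega)b(\omega')\langle u_j(\omega),u_j(\omega')\rangle^2\,d\sigma(\omega)\,d\sigma(\omega')=\|\Sigma_j\|_F^2 .
\]
Taking logarithms, integrating against $b\,d\sigma$ and summing over $j$ therefore gives
\begin{equation}\label{eq:telescope}
\frac12\sum_{j<T}\E\|\Sigma_j\|_F^2\le\E\int b\,\log(R/\kappa_T)\,d\sigma.
\end{equation}

Let $y$ be a unit eigenvector for the smallest eigenvalue of $H_T$, and set $P\coloneqq\langle y,\chi\rangle$. Then $\kappa_T\ge P^2/(\det H_T)^{1/R}$. Since $\int P^2d\sigma=1$, the absolute values of the Fourier coefficients of $P$ sum to at least $1$. Up to a unimodular factor, $P$ is a polynomial of degree at most $2D$ in each $e^{i\omega_l}$. Fact~\ref{fact:standard}(3) thus gives $\int\log P^2\,d\sigma\ge-4DM\log2\ge-3DM$. Writing $\log_+=\max(\log,0)$, we get
\[
\int\log_+(P^{-2})\,d\sigma=\int\log_+(P^2)\,d\sigma-\int\log P^2\,d\sigma\le1+3DM.
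\]
As $\log R\le2DM$, the right side of~\eqref{eq:telescope} is at most $v^2T/R+6DM$. Hence
\[
\E\|\Sigma_{j^*}\|_F^2\le2v^2/R+12DM/T\le(2v^2+\bK^{-2})/R,
\]
and the lemma follows by taking square roots.
\end{proof}

\subsubsection{Division on random tori}
For $\omega\in\T$, define the unit vector
\[
a(\omega)\coloneqq M^{-1/2}(\cos\omega_1,\sin\omega_1,\dots,\cos\omega_M,\sin\omega_M)\in\R^{2M},
\]
where, in this formula, subscripts denote coordinates. Let $G$ be an $n\times2M$ matrix of independent standard Gaussians. Our random torus is $\omega\mapsto Ga(\omega)$. A \emph{frame} $S$ consists of $G$, the $T$ random points in~\eqref{eq:iteration}, and the index $j^*$, all independent. Given $S$, run~\eqref{eq:iteration} with $b(\omega)\coloneqq\rho(Ga(\omega))/\bK$, and write $H_S,\kappa_S,u_S,\Sigma_S$ for the result at step $j^*$. As $Ga(\omega)\sim\gamma$ for every $\omega$, we have $\E_G[v]\le2/\bK$. So Lemma~\ref{lem:forster} gives
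\begin{equation}\label{eq:spread}
\E\|\Sigma_S\|_F\le4/(\bK\sqrt R).
\end{equation}

Let $\omega\sim\sigma$ be independent of $S$, and set $X\coloneqq Ga(\omega)\sim\gamma$. Conditioning on $X=x$ leaves the law of everything but $G$ unchanged, and amounts to setting
\begin{equation}\label{eq:lift}
G=x\,a(\omega)^\top+Z\big(I-a(\omega)a(\omega)^\top\big)
\end{equation}
for a fresh Gaussian matrix $Z$. For a function $B$ from frames to $R\times R$ matrices, let
\[
(\cA B)(x)\coloneqq\E\big[u_S(\omega)^\top B(S)\,u_S(\omega)\ \big|\ X=x\big].
\]
With the norm $(\E\|B(S)\|_F^2)^{1/2}$ on its domain, $\cA$ is a contraction into $L^2(\gamma)$.

\begin{lemma}\label{lem:exact}
For every $Q\in\cQ_{k,\Gamma}$ there is a $B$ with $\|B(S)\|_F\le\sqrt R$ for all $S$, such that $g_Q\coloneqq Q\cdot\cA B$ takes values in $[0,1]$ and satisfies $\E_\gamma[\rho(1-g_Q)]\le\eta$.
\end{lemma}

\begin{proof}
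Fix $S$. By~\eqref{eq:iteration}, $H_S$ is the Gram matrix of $\chi$ with respect to a positive measure $\tau$, namely $\sigma$ plus finitely many point masses. So the entries of $H_S^{-1/2}\chi$ form an orthonormal basis of $V_D$ in $L^2(\tau)$. Write $[P]\in\R^R$ for the coordinates of $P\in V_D$ in this basis. Then
\[
P(\omega)=\sqrt{\kappa_S(\omega)}\,\langle[P],u_S(\omega)\rangle\qquad\text{and}\qquad|[P]|=\|P\|_{L^2(\tau)}.
\]
The function $Q_G(\omega)\coloneqq Q(Ga(\omega))$ lies in $V_k$ and is at least $1$. Thus $Q_G\cdot V_{D-k}$ is a subspace of $V_D$ of dimension
\[
(2D-2k+1)^M\ge(1-Mk/D)R\ge(1-\eta^2/16)R.
\]
Let $(Q_GP_i)_i$ be an orthonormal basis of this subspace in $L^2(\tau)$, and set
\[
\Pi(S)\coloneqq\sum_i[Q_GP_i][Q_GP_i]^\top,\qquad B(S)\coloneqq\sum_i[P_i][Q_GP_i]^\top.
\]
Then $\Pi(S)$ is an orthogonal projection with $\|I-\Pi(S)\|_F\le\eta\sqrt R/4$. As $Q_G\ge1$, we have $|[P_i]|\le1$, and so $\|B(S)\|_F\le\sqrt R$. At every point of the torus,
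\[
Q_G\cdot u_S^\top B(S)u_S=\sum_i(Q_GP_i)^2/\kappa_S=u_S^\top\Pi(S)u_S\in[0,1].
\]
Given $X=x$ we have $Q_G(\omega)=Q(x)$. Hence $g_Q=\cA\Pi$, which takes values in $[0,1]$. Finally, by the Cauchy--Schwarz inequality and~\eqref{eq:spread},
\[
\E_\gamma[\rho(1-g_Q)]=\bK\,\E\tr\big((I-\Pi(S))\Sigma_S\big)\le\bK\cdot\frac{\eta\sqrt R}4\cdot\E\|\Sigma_S\|_F\le\eta.\qedhere
\]
\end{proof}

\subsubsection{Finitely many features capture the range of $\cA$}
Set
\[
s\coloneqq3(2D+1)^8,\qquad\zeta\coloneqq2(3/s)^{M/2}=2R^{-4},\qquad t\coloneqq s\lceil\log(16n)\rceil.
\]
Note that $\zeta^{-t}=n^{\poly(M,D)}$.

\begin{lemma}\label{lem:features}
Let $N\coloneqq\lceil20\zeta^{-4t-2}/\sqrt\beta\rceil$. One can sample $N$ features $\R^n\to[0,1]$, each sampled and evaluated with $\poly(n,t,T)$ operations and calls to $\rho$, such that the following holds with probability at least $1-2\beta$. For every $B$ with $\sup_S\|B(S)\|_F\le1$, some combination $\hat\psi$ of the features, of weight at most $2N\zeta^{-2t}/\beta$, satisfies
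\[
\|\cA B-\hat\psi\|_2\le3\sqrt\zeta\qquad\text{and}\qquad\|\cA B-\hat\psi\|_4\le3\zeta^{-s}.
\]
\end{lemma}

The second bound is large, but it does not depend on $n$, and this is all we will need.

\begin{proof}
\emph{Step 1: domination by Gaussian noise.}
Let $\omega'\sim\sigma$ be a further independent point, and let $r\coloneqq\langle a(\omega),a(\omega')\rangle$. We have $(\cA^*h)(S)=\int h(Ga(\cdot))\,u_Su_S^\top\,d\sigma$, and so
\[
(\cA\cA^*h)(x)=\E\big[\langle u_S(\omega),u_S(\omega')\rangle^2\,h(Ga(\omega'))\ \big|\ X=x\big].
\]
Let $\cK$ be the operator obtained by inserting the indicator of $\{|r|\le1-1/s\}$ into this expectation. Exchanging $\omega$ and $\omega'$ shows that $\cK$ is self-adjoint. The excluded event has probability at most $\zeta$ (Fact~\ref{fact:angle}). It depends only on $\omega,\omega'$, given which $Ga(\omega)$ and $Ga(\omega')$ both have law $\gamma$. By Cauchy--Schwarz, $\|\cA\cA^*-\cK\|_{2\to2}\le\zeta$.

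By~\eqref{eq:lift}, given $X=x$ and $\omega,\omega'$, the point $Ga(\omega')$ has law $\mathcal N(rx,(1-r^2)I_n)$. So $|\cK h|\le\E[\one_{|r|\le1-1/s}\,U_r|h|]$ pointwise. We iterate this $s$ times, using $U_rU_{r'}=U_{rr'}$ and $(1-1/s)^s\le1/\sqrt3$. Fact~\ref{fact:standard}(1) then gives
\begin{equation}\label{eq:hyper}
\|\cK^sh\|_4\le\|h\|_2.
\end{equation}

\emph{Step 2: removing the small part of the spectrum.}
Let $\psi\coloneqq\cA B$, so that $|\psi|\le1$. Let $\psi_1$ be its projection onto the spectral subspace of $\cK$ for $\{|\lambda|>\zeta\}$, and let $\psi_0\coloneqq\psi-\psi_1$. Then
\[
\|\psi_0\|_2^2=\langle\psi_0,\cA B\rangle\le\|\cA^*\psi_0\|=\langle\psi_0,\cA\cA^*\psi_0\rangle^{1/2}\le\sqrt{2\zeta}\,\|\psi_0\|_2.
\]
For every $j$, we can write $\psi_1=\cK^jh_j$ with $\|h_j\|_2\le\zeta^{-j}$. With~\eqref{eq:hyper}, we obtain
\begin{equation}\label{eq:split}
\|\psi-\psi_1\|_2\le\sqrt{2\zeta}\qquad\text{and}\qquad\|\psi-\psi_1\|_4\le1+\zeta^{-s}.
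\end{equation}

\emph{Step 3: an unbiased estimator for the kernel of $\cK^t$.}
Consider the following walk from a point $x_0$. At step $i$, draw a frame and a point $\omega$ conditioned on $X=x_{i-1}$, using~\eqref{eq:lift} with a fresh matrix $Z_i$. Then draw $\omega'$, and write $a_i=a(\omega)$, $a_i'=a(\omega')$ and $r_i=\langle a_i,a_i'\rangle$. Move to
\[
x_i\coloneqq Ga_i'=r_ix_{i-1}+Z_i(a_i'-r_ia_i).
\]
Let $W\in[0,1]$ be the product over $i\le t$ of the factors $\one_{|r_i|\le1-1/s}\langle u_S(\omega),u_S(\omega')\rangle^2$. By the definition of $\cK$, we have $(\cK^th)(x_0)=\E[W\,h(x_t)]$.

Fix all random choices except $Z\coloneqq[Z_1|\cdots|Z_t]$, and suppose that $|r_i|\le1-1/s$ for all $i$. Then $\bar r\coloneqq\prod_ir_i$ satisfies $|\bar r|\le1/(16n)$. Moreover $x_t=\bar rx_0+Zc$, where $c$ has blocks $r_{i+1}\cdots r_t\,(a_i'-r_ia_i)$ and $|c|^2=1-\bar r^2$. So the density of $x_t$ with respect to $\gamma$ is the Mehler kernel $\mu_{\bar r}(x_0,\cdot)$ of Fact~\ref{fact:mehler}. Conditioned on $x_t=x$, the matrix $Z$ has the law of
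\[
Z^x\coloneqq Z+(x-\bar rx_0-Zc)\,c^\top/|c|^2.
\]
Let $\xi$ collect all random choices of the walk, including $Z$. Define
\[
\phi_{x_0,\xi}(x)\coloneqq\mu_{\bar r}(x_0,x)\cdot\big(\text{the value of $W$ when the walk is run with $Z^x$}\big),
\]
and set $\phi_{x_0,\xi}\coloneqq0$ if some $|r_i|>1-1/s$. Conditioning on $x_t$ shows that
\begin{equation}\label{eq:unbiased}
(\cK^th)(x_0)=\E_\xi\langle\phi_{x_0,\xi},h\rangle.
\end{equation}
Evaluating $\phi_{x_0,\xi}$ takes $t$ runs of~\eqref{eq:iteration}. For $x_0\sim\gamma$, Fact~\ref{fact:mehler} gives $\E\|\phi_{x_0,\xi}\|_q^q\le2$ for all $1\le q\le16$.

\emph{Step 4: sampling.}
For each $i\le N$, draw $x_0\sim\gamma$ and $\xi,\xi'$ independently, and set $\phi_i\coloneqq\phi_{x_0,\xi}$ and $\phi_i'\coloneqq\phi_{x_0,\xi'}$. Our features are $\varphi_i\coloneqq\min(\phi_i/N,1)$. The $\phi_i'$ are used only in the analysis. By~\eqref{eq:unbiased} and self-adjointness, $\cK^{2t}$ has the kernel $\mathsf k(x,y)=\E[\phi_i(x)\phi_i'(y)]$ with respect to $\gamma$. We compare it with
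\[
\hat{\mathsf k}(x,y)\coloneqq\sum_{i\le N}\varphi_i(x)\phi_i'(y).
\]
For independent copies $Y_i$ of a random variable $Y$, we have $\E|\frac1N\sum_iY_i-\E Y|^4\le48\,\E[Y^4]/N^2$. Also $0\le\phi_i-N\varphi_i\le\phi_i^2/N$. For independent $x,y\sim\gamma$, Cauchy--Schwarz bounds both $\E[\phi_i(x)^4\phi_i'(y)^4]$ and $\E[\phi_i(x)^8\phi_i'(y)^4]$ by $2$. Therefore
\[
\E\|\hat{\mathsf k}-\mathsf k\|_{L^4(\gamma\times\gamma)}^4\le\big(96^{1/4}N^{-1/2}+2^{1/4}N^{-1}\big)^4\le400/N^2.
\]
By Markov's inequality, with probability at least $1-2\beta$ we have both
\[
\|\hat{\mathsf k}-\mathsf k\|_{L^4(\gamma\times\gamma)}\le\zeta^{2t+1}\qquad\text{and}\qquad\sum_i\|\phi_i'\|_2\le2N/\beta.
\]
This event does not depend on $B$. On it, let $\hat\psi\coloneqq\sum_i\langle\phi_i',h_{2t}\rangle\varphi_i$, which has the claimed weight. Since $\psi_1=\cK^{2t}h_{2t}$, we get $\|\hat\psi-\psi_1\|_4\le\zeta^{2t+1}\|h_{2t}\|_2\le\zeta$. Together with~\eqref{eq:split}, this proves the lemma.
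\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:division}]
Use the features of Lemma~\ref{lem:features}. Given $Q$, take $B$ and $g_Q$ from Lemma~\ref{lem:exact}. Apply Lemma~\ref{lem:features} to $B/\sqrt R$, and set $\psi_Q\coloneqq\sqrt R\,\hat\psi$. All sizes and weights are of the claimed order. It remains to bound the norm of $Q\psi_Q-g_Q=Q\cdot(\psi_Q-\cA B)$.

Let $q\coloneqq32s\le(2D+1)^{10}$ and $\lambda\coloneqq4/q=1/(8s)$, so that $\frac12=\frac1q+\frac{1-\lambda}2+\frac\lambda4$. By H\"older's inequality and Fact~\ref{fact:standard}(1),
\begin{align*}
\|Q\psi_Q-g_Q\|_2&\le\|Q\|_q\,\|\psi_Q-\cA B\|_2^{1-\lambda}\,\|\psi_Q-\cA B\|_4^\lambda\\
&\le q^{k/2}\Gamma\cdot3\sqrt R\,\zeta^{(1-\lambda)/2-1/8}\\
&\le q^{k/2}\Gamma\cdot3\sqrt R\,\zeta^{1/4}\ \le\ 4\Gamma\,(2D+1)^{5k-M/2}.
\end{align*}
By the choice of $M$, this is at most $\eta/\bK$.
\end{proof}

\subsection{Fooling rational functions for an unknown marginal}\label{sec:model}
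In this section we prove Proposition~\ref{prop:model}. To a bounded function $h:\R^n\to\R$ we associate
\[
w_h\coloneqq\frac{\bK}{\bK+e^h},\qquad\rho_h\coloneqq\bK(1-w_h),\qquad\Delta_h(\varphi)\coloneqq\E_\cD[w_h\varphi]-\E_\gamma[\rho_h\varphi].
\]
Let $r_0\coloneqq\sqrt{\bK n/\eta}$, and let $\iota$ be the indicator of the ball $\{|x|\le r_0\}$. The number of phases below will be at most $P_0\coloneqq40(\log\bK+2)/\eta^2+1$, and we use Proposition~\ref{prop:division} with $\beta\coloneqq10^{-4}/P_0$.

\subsubsection{The tests}
Given features $\varphi_1,\dots,\varphi_N$, set $\varphi_0\coloneqq1$. The associated \emph{tests} are the constant $1$ and the functions
\[
\iota(x)\,\varphi_i(x)\varphi_j(x)\,(x/r_0)^\alpha\qquad(0\le i,j\le N,\ |\alpha|\le2k).
\]
They take values in $[-1,1]$. Expanding in the Hermite basis shows that a polynomial of degree at most $k$ and norm at most $\Gamma$ is a combination of monomials of weight $\Gamma(nk)^{O(k)}$. So there is a $\Lambda_1=n^{\poly(k,\log\Gamma,\log\bK,1/\eta)}$ such that, for all $P/Q\in\cR_{k,\Gamma}$,
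\begin{equation}\label{eq:span}
(1-\iota Q\psi_Q)^2\ \text{ and }\ \iota P\psi_Q\ \text{ are combinations of tests of weight at most }\Lambda_1.
\end{equation}
We use the slack $\delta\coloneqq\eta/\Lambda_1$.

\subsubsection{The algorithm}
Start with $h=0$, and repeat the following \emph{phase}.
\begin{enumerate}
\item Apply Proposition~\ref{prop:division} to $\rho_h$ and form the associated tests. Set $h'\coloneqq h$.
\item Estimate $\Delta_{h'}(\varphi)$ to within $\delta/4$ for every test $\varphi$. If some estimate exceeds $3\delta/4$ in absolute value, \emph{update} $h'\leftarrow h'\pm(\delta/\bK)\varphi$, using the sign of that estimate, and repeat this step.
\item Estimate $\|\rho_h-\rho_{h'}\|_1$ to within $\eta/2$. If the estimate is at most $3\eta/2$, stop, and output $w\coloneqq w_{h'}$ and the list $\Phi$ of current tests. Otherwise set $h\coloneqq h'$.
\end{enumerate}
All estimates are empirical means of bounded functions over fresh samples from $\cD$ and $\gamma$. We analyze the algorithm assuming that all estimates are accurate and all calls to Proposition~\ref{prop:division} succeed. At the end of step (2), we then have
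\begin{equation}\label{eq:matched}
|\Delta_{h'}(\varphi)|\le\delta\qquad\text{for all current tests }\varphi.
\end{equation}
Taking $\varphi=1$ gives $\|\rho_{h'}\|_1\le2$. As also $\rho_0\le1$, Proposition~\ref{prop:division} always applies.

\begin{lemma}\label{lem:phases}
There are at most $4\bK(\log\bK+2)/\delta^2$ updates in total, and at most $P_0$ phases.
\end{lemma}

\begin{proof}
Let $\Theta(y)\coloneqq\bK\log(1+e^y/\bK)$, and consider the potential
\[
\Psi(h)\coloneqq\E_\cD[\log\rho_h]-\E_\gamma[\Theta(h)].
\]
We have $\Psi(0)\ge-2$ and $\Psi\le\log\bK$. As a function of the value $h(x)$, the quantity $\log\rho_h$ has first and second derivatives $w_h$ and $-w_h(1-w_h)$. Those of $\Theta(h)$ are $\rho_h$ and $\rho_hw_h$. So in the direction of a test $\varphi$, the potential has derivative $\Delta_h(\varphi)$ and second derivative at least $-(1+\bK)/4\ge-\bK/2$. An update is made only if $|\Delta_{h'}(\varphi)|\ge\delta/2$, so it increases $\Psi$ by at least $\delta^2/(4\bK)$. This proves the first claim.

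Now consider a phase with $u$ updates, and let $\Psi_+\coloneqq\Psi(h')-\Psi(h)\ge u\delta^2/(4\bK)$. The difference $h-h'$ is a combination of current tests of weight at most $u\delta/\bK$. By~\eqref{eq:matched}, $|\Delta_{h'}(h-h')|\le4\Psi_+$. Define the function
\[
\mathsf b\coloneqq\Theta(h)-\Theta(h')-\rho_{h'}\cdot(h-h')=\int_{h'}^h\big(\Theta'(y)-\rho_{h'}\big)\,dy.
\]
Substituting $\Theta'(y)$ for $y$ and using $0<\Theta''\le\Theta'$, we find that
\[
\mathsf b\ge\frac{(\rho_h-\rho_{h'})^2}{2\max(\rho_h,\rho_{h'})}.
\]
The first term of $\Psi$ is concave, so $\Psi(h)\le\Psi(h')+\Delta_{h'}(h-h')-\E_\gamma[\mathsf b]$. Hence $\E_\gamma[\mathsf b]\le5\Psi_+$. By Cauchy--Schwarz,
\[
\|\rho_h-\rho_{h'}\|_1^2\le\E_\gamma[2\max(\rho_h,\rho_{h'})]\cdot\E_\gamma[\mathsf b]\le40\Psi_+.
\]
Every phase but the last has $\|\rho_h-\rho_{h'}\|_1\ge\eta$, and thus increases $\Psi$ by at least $\eta^2/40$.
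\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
We abort if a bound of Lemma~\ref{lem:phases} is exceeded. Write $n^{\poly}$ for $n^{\poly(k,\log\Gamma,\log\bK,1/\eta)}$. By Hoeffding's inequality, with $n^\poly$ samples per estimate, our assumptions hold with probability at least $0.999$. One evaluation of $h'$ takes $n^\poly$ operations and evaluations of $h$. So the cost of evaluation grows by a factor $n^\poly$ per phase. As $P_0$ is polynomial in $\log\bK$ and $1/\eta$, the total time is still $n^\poly$.

Let $h,h'$ belong to the last phase, and let $\rho=\rho_{h'}$. Let $g=P/Q\in\cR_{k,\Gamma}$. Take $g_Q,\psi_Q$ from Proposition~\ref{prop:division} for $\rho_h$, and set $\psi\coloneqq\iota\psi_Q$. Since $\|\rho_h-\rho\|_1\le2\eta$ and $0\le g_Q\le1$, we have $\E_\gamma[\rho(1-g_Q)]\le3\eta$. Therefore
\[
\E_\gamma[\rho(1-Q\psi)^2]\le\bK\gamma(|x|>r_0)+2\E_\gamma[\rho(1-g_Q)]+2\bK\|Q\psi_Q-g_Q\|_2^2\le8\eta.
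\]
By~\eqref{eq:span} and~\eqref{eq:matched}, it follows that $\E_\cD[w(1-Q\psi)^2]\le9\eta$. Now~\eqref{eq:key} and Cauchy--Schwarz give
\[
\E_\cD[w\,|g-P\psi|]\le3\sqrt\eta\qquad\text{and}\qquad\E_\gamma[\rho\,|g-P\psi|]\le4\sqrt\eta.
\]
The first inequality is claim (1). Both together give claim (2), because $|\Delta_{h'}(P\psi)|\le\eta$ by~\eqref{eq:span} and~\eqref{eq:matched}.
\end{proof}

\subsection{Proof of testable learning}\label{sec:conclusion}
We need a version of Newman's construction in which the error is itself bounded by a rational function.

\begin{lemma}\label{lem:newman}
There are $k,\log\Gamma\le\poly(d,m,\log(\bK/\eta))$ such that for every $f\in\cF_{d,m}$ there exist $\tilde f,\tilde e\in\cR_{k,\Gamma}$ with $|f-\tilde f|\le m\,\tilde e$ on all of $\R^n$ and $\E_\gamma[\tilde e]\le\eta/\bK$.
\end{lemma}

\begin{proof}
For integers $J,\ell\ge1$, let $A(y)\coloneqq\prod_{j=0}^J(y+2^j)^{2\ell}$, and set
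\begin{gather*}
Q_0(y)\coloneqq A(y)^2+A(-y)^2,\\
q(y)\coloneqq\frac{A(y)^2-A(-y)^2}{Q_0(y)},\qquad e(y)\coloneqq\frac{2A(y)A(-y)}{Q_0(y)}.
\end{gather*}
Then $Q_0\ge1$, $e\ge0$, $q^2+e^2=1$ and $yq(y)\ge0$. So $|\sign(y)-q(y)|=1-|q(y)|\le e(y)$ for all $y$. If $1\le|y|\le2^J$, one of the ratios $\big||y|-2^j\big|/(|y|+2^j)$ is at most $1/3$, and so $e(y)\le2\cdot9^{-\ell}$.

Let $f=F(\sign p_1,\dots,\sign p_m)$. We may assume that $\|p_i\|_2=2^{J/2}$ for all $i$. Extend $F$ multilinearly to $[-1,1]^m$. The extension is bounded by $1$ and is $1$-Lipschitz in each coordinate. Set
\[
\tilde f\coloneqq F(q(p_1),\dots,q(p_m)),\qquad\tilde e\coloneqq\frac1m\sum_ie(p_i),\qquad Q\coloneqq\prod_iQ_0(p_i).
\]
Then $|f-\tilde f|\le m\tilde e$. Both $\tilde f$ and $\tilde e$ are bounded by $1$, and $Q$, $Q\tilde f$, $Q\tilde e$ are polynomials of degree at most $k\coloneqq4\ell(J+1)dm$. Since $Q_0(y)\le2(|y|+2^J)^{4\ell(J+1)}$, H\"older's inequality and Fact~\ref{fact:standard}(1) give $\log\|Q\|_2=O(k(J+\log k))$. Finally, by Chebyshev's inequality and Fact~\ref{fact:standard}(2),
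\[
\E_\gamma[\tilde e]\le2\cdot9^{-\ell}+2^{-J}+O\big(d\,2^{-J/(2d)}\big).
\]
This is at most $\eta/\bK$ for suitable $\ell=O(\log(\bK/\eta))$ and $J=O(d\log(d\bK/\eta))$.
\end{proof}

The last ingredient reduces bounded negentropy to domination. We prove it in Appendix~\ref{app:whitening}.

\begin{lemma}\label{lem:whitening}
Let $\cD$ have negentropy at most $L$, where $L\ge1$. Let $\hat\nu$ be the Gaussian with the empirical mean and covariance of $\poly(n,L,1/\e)$ samples from $\cD$. With probability at least $0.995$, it is non-degenerate and $\cD(A)\le e^{O(L/\e)}\hat\nu(A)+\e$ for all Borel sets $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
We first prove (1), with failure probability $0.005$. Let $\bK\coloneqq8K/\e$ and $\eta\coloneqq(\e/(100m))^2$, and take $k,\Gamma$ from Lemma~\ref{lem:newman}. Run Proposition~\ref{prop:model} on the marginal $\cD$ to obtain $w$, $\rho$ and $\Phi$. The tester estimates $\E_\cD[1-w]$ to within $\e/8$, and accepts if and only if the estimate is at most $\theta+3\e/8$.

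\emph{Completeness.} If $\cD$ is $(K,\theta)$-dominated, then the tester accepts, because
\[
\E_\cD[1-w]=\int_0^1\cD(1-w>y)\,dy\le\theta+K\,\E_\gamma[1-w]=\theta+\frac K{\bK}\|\rho\|_1\le\theta+\frac\e4.
\]

\emph{Soundness.} Let $\cD$ be arbitrary, and let $f\in\cF_{d,m}$. By Proposition~\ref{prop:model}(2), we have $\E_\cD[w\tilde e]\le\eta+8\sqrt\eta$. Applying Proposition~\ref{prop:model}(1) to $\tilde f$, we find a combination $\varphi$ of $\Phi$, of weight at most $\Lambda'$, with
\[
\E_\cD[w\,|f-\varphi|]\le9m\sqrt\eta+3\sqrt\eta\le\e/8.
\]
The learner runs the $L_1$-regression of~\cite{KKMS08} with weights $w$. That is, it minimizes the empirical mean of $w(x)|z-\varphi(x)|$ over all combinations of weight at most $\Lambda'$. This is a convex problem with losses bounded by $1+\Lambda'$. With $\poly(\Lambda'/\e)$ samples and time, it finds a $\hat\varphi$ whose true loss is within $\e/8$ of the minimum. Since $\E[w|z-f|]\le2\err(f)$ for every $f$, we get
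\[
\E[w\,|z-\hat\varphi|]\le2\,\opt+\e/4.
\]
For $y$ uniform in $[-1,1]$, we have $\Prb_y[\sign(\hat\varphi(x)-y)\ne z]\le\min(1,|z-\hat\varphi(x)|/2)$. So for some threshold $y$,
\[
\err\big(\sign(\hat\varphi-y)\big)\le\E_\cD[1-w]+\opt+\e/8.
\]
We find a threshold that is optimal up to $\e/8$ on a fresh sample. If the tester accepted, then $\E_\cD[1-w]\le\theta+\e/2$, and the final error is at most $\opt+\theta+\e$.

For (2), compute $\hat\nu$ as in Lemma~\ref{lem:whitening} with $\e/2$ in place of $\e$, and reject if it is degenerate. Apply to all further samples an affine map that takes $\hat\nu$ to $\gamma$. This preserves $\cF_{d,m}$ and $\opt$. Now run part (1) with $K=e^{O(L/\e)}$, $\theta=\e/2$ and accuracy $\e/2$. Soundness holds for any marginal, and completeness follows from Lemma~\ref{lem:whitening}.
\end{proof}

\section{Impossibility of learning with fixed features}\label{sec:nogo}
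In this section we prove Theorem~\ref{thm:nogo}. We first rule out polynomials in one dimension, by the derivative argument of~\cite{BS15,STW24}. We then hide this example along a random direction, as in~\cite{DKS17}. We use the Markov and Nikolskii inequalities for the Gaussian weight~\cite{Fre77,NT87}: for a univariate polynomial $q$ of degree at most $k$,
\begin{equation}\label{eq:markov}
\sup_y|q'(y)|e^{-y^2/2}\le O(\sqrt k)\sup_y|q(y)|e^{-y^2/2}\le O(k)\int_\R|q(y)|e^{-y^2/2}\,dy.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let $\gamma_1$ be the standard Gaussian on $\R$. Let $I$ be the symmetric interval with $\gamma_1(I)=1/K$, which has length $O(1/K)$. Consider the probability density $\rho\coloneqq(1+K\one_I)/2\le K$, and let $k\coloneqq\lfloor c'K\rfloor$ for a small constant $c'\le1/4$.

Suppose that $\E_{\gamma_1}[\rho\,|\sign-q|]\le1/4$ for a polynomial $q$ of degree less than $k$. Then $\E_{\gamma_1}|q|\le3/2$. By~\eqref{eq:markov}, $|q(y)-q(-y)|\le1/2$ on $I$ if $c'$ is small enough. But then $I$ alone contributes at least $3/8$ to the error, a contradiction. By duality, there is a function $g$ with $|g|\le\rho$ and $\E_{\gamma_1}[g\cdot\sign]\ge1/4$ which is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $k$.

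For a unit vector $v$, let $f_v,g_v,\rho_v$ be the compositions of $\sign,g,\rho$ with $x\mapsto\langle v,x\rangle$. Since $\E_{\gamma_1}[g^2]\le K$, the Hermite expansion of $g$ gives $|\langle g_v,g_{v'}\rangle|\le K|\langle v,v'\rangle|^k$. For independent uniform unit vectors, $\E\langle v,v'\rangle^{2k}\le(2k/n)^k\le2^{-k}$. So the operator $\E_v[g_v\otimes g_v]$ has Hilbert--Schmidt norm at most $K2^{-k/2}$, and
\begin{equation}\label{eq:orth}
\E_v\langle g_v,h\rangle^2\le K2^{-k/2}\|h\|_2^2\qquad\text{for all }h\in L^2(\gamma).
\end{equation}

By assumption, for each $v$ there is a $\varphi^v\in\Phi$ with $\E_\gamma[\rho_v|f_v-\varphi^v|]\le1/8$. As $\rho_v\ge1/2$, we have $\|\varphi^v\|_1\le3$, so we may assume that $\Phi\subseteq L^1(\gamma)$. Let $N=\dim\Phi$ be finite, and let $\varphi_1,\dots,\varphi_N$ be an Auerbach basis. That is, $\|\varphi_i\|_1=1$, and the coefficients of any $\varphi\in\Phi$ are at most $\|\varphi\|_1$ in absolute value. The set $E\coloneqq\{\max_i|\varphi_i|\le16KN\}$ has $\gamma(E)\ge1-1/(16K)$, and $\|\one_E\varphi_i\|_2^2\le16KN$. Hence
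\[
\frac1{16}=\frac14-\frac1{16}-\frac18\le\langle g_v,\one_E\varphi^v\rangle\le3\sum_i|\langle g_v,\one_E\varphi_i\rangle|.
\]
Averaging over $v$ and using~\eqref{eq:orth} gives $1/16\le12KN^{3/2}2^{-k/4}$. Thus $N\ge2^{\Omega(K)}$ for large $K$.
\end{proof}

\appendix
\section{Technical details}
\subsection{Facts and computations}

\begin{fact}\label{fact:angle}
For independent $\omega,\omega'\sim\sigma$, we have $\Prb[\,|\langle a(\omega),a(\omega')\rangle|>1-1/s\,]\le2(3/s)^{M/2}$.
\end{fact}

\begin{proof}
The inner product equals $\frac1M\sum_i\cos y_i$ for independent uniform $y_i\in[-\pi,\pi]$, and its law is symmetric. Since $1-\cos y\ge2y^2/\pi^2$ on this interval, $\E[e^{-s(1-\cos y_i)}]\le\sqrt{\pi/(8s)}$. By Markov's inequality,
\[
\Prb\Big[\sum_i(1-\cos y_i)<M/s\Big]\le e^M\big(\pi/(8s)\big)^{M/2}\le(3/s)^{M/2}.\qedhere
\]
\end{proof}

\begin{fact}\label{fact:mehler}
Let $\mu_r(x_0,\cdot)$ be the density of $\mathcal N(rx_0,(1-r^2)I_n)$ with respect to $\gamma$. If $|r|\le1/(16n)$, then $\E[\mu_r(x_0,x)^{16}]\le2$ for independent $x_0,x\sim\gamma$.
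\end{fact}

\begin{proof}
The vectors $y_\pm\coloneqq(x_0\pm x)/\sqrt2$ are independent standard Gaussians, and
\[
\mu_r(x_0,x)=(1-r^2)^{-n/2}\exp\Big(\frac{r|y_+|^2}{2(1+r)}-\frac{r|y_-|^2}{2(1-r)}\Big).
\]
Hence $\E[\mu_r^{16}]=\big((1-r^2)^{15}(1-225r^2)\big)^{-n/2}\le(1-n^{-2})^{-n/2}\le2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:whitening}}\label{app:whitening}
The statement is affinely invariant, so we may assume $\KL(\cD\,\|\,\gamma)\le L$. Let $\pi$ be the Lebesgue density of $\cD$, and identify Gaussians with their densities. We work on the set $\{\pi>0\}$. By the data processing inequality, every Borel set $A$ satisfies
\begin{equation}\label{eq:dpi}
\cD(A)\log(1/\gamma(A))\le L+1.
\end{equation}
Let $x_1,\dots,x_N$ be the samples. Consider all slabs, and all sets $\{\log\pi>q\}$ and $\{\log\pi<q\}$ with $q$ a polynomial of degree at most two. This family has VC dimension $O(n^2)$~\cite{WD81}. So with probability $0.999$, the empirical and true probabilities of all these sets differ by at most $\tau=O(n/\sqrt N)$. We will choose $N$ so that $\tau\le\min(\e/2,1/4)$.

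Set $y_i\coloneqq\log(\pi(x_i)/\hat\nu(x_i))$. We first give a crude lower bound on the $y_i$. By~\eqref{eq:dpi}, a slab of width $e^{-4(L+1)}$ has mass at most $1/4$, and so it contains at most half of the samples. Thus the empirical covariance is at least $e^{-O(L)}I_n$. In particular, $\hat\nu$ is non-degenerate and $\hat\nu\le e^{O(nL)}$ everywhere. Again by~\eqref{eq:dpi}, a ball of radius $r=O(\sqrt{n+NL})$ contains all but $10^{-4}/N$ of the mass of $\cD$. The points of this ball where $\pi<10^{-4}/(N(2r)^n)$ also have mass at most $10^{-4}/N$. So with probability $0.999$, all $y_i$ are at least $-B$, where $B=O(n(L+\log(nN)))$. Choose $N=\poly(n,L,1/\e)$ so large that also $\tau B\le1$.

For every Gaussian $\nu$ and $u\ge0$, we have $\cD(\pi<e^{-u}\nu)\le e^{-u}$. Therefore
\[
\frac1N\sum_i\max(-y_i,0)\le\int_0^B(e^{-u}+\tau)\,du\le2.
\]
On the other hand, $\hat\nu$ maximizes the likelihood of the samples among all Gaussians, and $\E_\cD[\log_+(\pi/\gamma)]\le L+1$. By Markov's inequality, with probability $0.999$,
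\[
\frac1N\sum_iy_i\le\frac1N\sum_i\log\frac{\pi(x_i)}{\gamma(x_i)}\le1000(L+1).
\]
Adding the last two displays shows that the mean of $\max(y_i,0)$ is $O(L)$. So for some $u=O(L/\e)$, at most an $\e/2$ fraction of the samples have $y_i>u$. It follows that $\cD(\pi>e^u\hat\nu)\le\e/2+\tau\le\e$, and thus $\cD(A)\le e^u\hat\nu(A)+\e$ for all $A$. \qed

\end{document}
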